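# Fairness in Polynomial Time: Hulls and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when meritocratic fairness, which forbids giving a worse applicant higher odds than a better one, can be achieved in polynomial time. Earlier work measures the cost of this requirement in data. We show that it has a separate cost in computation.

Our first result covers every class of reward functions that is efficiently learnable without fairness. Say that $x$ lies in the *hull* of a set $S$ if every function in the class that is constant on $S$ takes the same value at $x$. A polynomial-time fair algorithm can come within a polynomial of the best fair algorithm, on every population and in the presence of irrelevant attributes, **if and only if** hull membership can be approximately decided in randomized polynomial time. Our algorithm never fits a model from the class. As an application, we obtain efficient fair learning of single-index models with an unknown link.

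Our second result is that the computational cost can be exponential. For sparse linear rewards in $d$ dimensions, there are populations on which $\mathrm{polylog}(d)$ rounds suffice for an efficient unconstrained algorithm, and also for an inefficient fair one. An algorithm that is both efficient and fair needs $d/\mathrm{polylog}(d)$ rounds, unless 3-SAT has subexponential randomized algorithms.

## 1 Introduction

A lender or employer that learns from its own decisions sees outcomes only for the people it accepts. While its model is inaccurate, it may pass over qualified applicants and never find out. Joseph, Kearns, Morgenstern and Roth (2016) proposed a way to rule this out in the contextual bandit model. Each round brings $k$ applicants, whose expected rewards are unknown functions of their features. The learner selects one by lottery and observes the reward. It is *fair* if, with high probability, no lottery ever favors an applicant over someone at least as qualified.

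Joseph et al. related the regret of fair algorithms to the KWIK ("knows what it knows") model of Li et al. (2011), in which a learner must predict accurately or abstain. They deduced that fairness needs polynomially many rounds for linear rewards and exponentially many for conjunctions. Their equivalence leaves open when either task can be carried out efficiently.

### 1.1 Fairness and Computation

Without fairness, an efficient online regression algorithm gives an efficient bandit algorithm (Foster and Rakhlin, 2020). Its predictions need not come from the model class. This freedom is the usual way around hard fitting problems, as when a sparsity constraint is replaced by an $\ell_1$ constraint.

A fair learner needs more. Before turning an applicant away, it must exclude every model that fits the data and rates that applicant highly. Relaxing the class adds such models. The known general methods for excluding them optimize over the class itself, which is often intractable.

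We identify exactly what a fair learner must compute beyond ordinary predictions. It is a geometric test that involves no rewards:

> Given contexts $S$ and a new context $x$, is some function in the class nearly constant on $S$ but noticeably different at $x$?

For linear functions, this asks whether $x$ is outside the affine hull of $S$. For monotone functions of a linear score, it asks whether $x$ is outside the convex hull. For sparse linear functions, it is NP-hard.

### 1.2 Our Results

Our main result, Theorem 1, says that an efficiently learnable class is efficiently *fairly* learnable exactly when this hull problem is tractable. It allows real-valued classes, arbitrary bounded noise and adversarial contexts. The benchmark is the best fair algorithm, of any running time, for the population from which the applicants come. We prove the two directions in Sections 4 and 5. Both reductions lose polynomial factors, which we have not optimized.

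Section 4 also gives a polynomial-time fair algorithm with polynomial regret for single-index models with an unknown bi-Lipschitz link. This removes the assumption that the link between score and reward is known.

Section 6 shows how large the computational cost can be. For linear rewards with $\mathrm{polylog}(d)$ nonzero coefficients, we construct populations with the following behavior.

| Requirement on the algorithm | Rounds to reach per-round regret $1/50$ |
|---|---|
| Polynomial time | $O(\log d)$ |
| Fair | $\mathrm{polylog}(d)$ |
| Fair and polynomial time | at least $d/\mathrm{polylog}(d)$ |

The last row assumes the randomized exponential time hypothesis. It holds even if the algorithm is shown the population in advance and need only be fair on statistically easy populations. A weaker gap follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We also give one explicit class that has both efficient algorithms and fair algorithms with polynomial regret, but for which an algorithm with both properties would factor integers.

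### 1.3 Other Related Work

Joseph, Kearns, Morgenstern, Neel and Roth (2016) improved the fair regret bound for linear rewards. Zhang and Wang (2026) obtained optimal or nearly optimal rates for linear and smooth rewards with stochastic contexts. Single-index bandits have been studied without fairness, for example by Kang et al. (2025). We know of no earlier computational characterization of fair contextual bandits or of noisy KWIK learning.

Confidence intervals for general classes are usually analyzed through the eluder dimension (Russo and Van Roy, 2013; Li et al., 2022). They are obtained by optimizing over a set of plausible models (Foster et al., 2018; Sridharan and Yoo, 2024). Hanneke (2024) studies this dimension through the convexity structure of version spaces. Our escape sequences are a variant of eluder sequences with a constant reference function.

The closest work in spirit is by Kalai and Kanade (2021). They show that Boolean classification with rejection under covariate shift is computationally equivalent to reliable agnostic learning. We share their idea of splitting examples by predicted label and then applying a one-sided test. Their model is offline, has noiseless labels and permits a small error rate. Ours is online and noisy, and the guarantee must cover every applicant.

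Our hardness proof uses the exact-cover encoding of Natarajan (1995), the isolation theorem of Valiant and Vazirani (1986), and tree pruning in the style of Mahaney (1982). Kane et al. (2022) used isolation to prove a computational gap in reinforcement learning.

## 2 Preliminaries

Let $F$ be a class of functions from a domain $\mathcal X$ to $[0,1]$. **Every class is taken to include the constant functions.** They replace the reference function that Joseph et al. add in their reduction to KWIK learning.

Each of $k\ge2$ arms has an unknown $f_j\in F$. In round $t\le T$, the algorithm sees contexts $x_1^t,\dots,x_k^t$, forms a distribution $\pi^t$ over arms and pulls an arm drawn from it. Arm $j$ yields a reward in $[0,1]$ with conditional mean $f_j(x_j^t)$. By randomized rounding, we may assume rewards are bits. The horizon $T$ is known, and contexts may be chosen adaptively. The regret $R(T)$ is the expected total gap between the best mean and the mean of the pulled arm.

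**Definition 1** (Joseph et al.). An algorithm is *$\delta$-fair* if, on every instance, with probability at least $1-\delta$, for all $t,j,j'$,
$$\pi_j^t>\pi_{j'}^t\quad\text{only if}\quad f_j(x_j^t)>f_{j'}(x_{j'}^t).$$

Coins used to compute $\pi^t$ count as part of the history. Accuracy parameters are reciprocals of integers and are at most $1/2$.

A *population* is a set $P\subseteq\mathcal X$. A guarantee holds *on $P$* if it holds whenever all contexts lie in $P$.

**Definition 2.** The *fair horizon* $\tau_P(\epsilon)$ is the least $T$ for which some two-armed algorithm, of any running time, is $1/10$-fair on $P$ and has $R(T)\le\epsilon T$ on $P$.

**Forecasters.** A forecaster is given $\beta,\delta,N$ and then sees at most $N$ adaptively chosen examples. For each $x_t$ it outputs $\hat y_t\in[0,1]$ and then receives a label with conditional mean $f(x_t)$, for an unknown $f\in F$. It has *bound* $N_0(\beta,\delta)$ if, whenever $N\ge N_0(\beta,\delta)$,
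$$\Pr\Big[\sum_t(\hat y_t-f(x_t))^2\le\beta N\Big]\ge1-\delta .$$

### 2.1 Efficient Learning

Let $C=(C_n)$ be a family of classes, where the contexts of $C_n$ are encoded by $n$ bits. Algorithms may be randomized.

**Definition 3.** $C$ is *efficiently learnable* if there are a polynomial $T_0=T_0(n,1/\epsilon)$ and a polynomial-time two-armed algorithm for $C_n$, not necessarily fair, with $R(T_0)\le\epsilon T_0$.

As in attribute-efficient learning (Littlestone, 1988), we allow contexts to contain much irrelevant data. A context of the class $C_{n,D}$ has $D$ *blocks* $X[1],\dots,X[D]$, each a context of $C_n$. The functions of $C_{n,D}$ are
$$X\mapsto f(X[j]),\qquad f\in C_n,\ j\in[D].$$
Running time may be polynomial in $D$, but the overhead in regret must be polynomial in $\log D$.

**Definition 4.** $C$ is *efficiently fairly learnable* if there are an integer $b\ge1$ and an algorithm for $C_{n,D}$ with the following properties. It runs in time polynomial in $n,D,k,T,1/\epsilon$ and $\ln(1/\delta)$. It is $\delta$-fair. On every population $P$, which it is not told,
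$$R(T)\le\epsilon T+\left(\frac{nk\ln(2DT/\delta)}{\epsilon}\cdot\tau_P\big((\epsilon/nk)^b\big)\right)^b.\tag{1}$$

**Remark 1.** The blocks let running time be much larger than regret. Without them, a polynomial in the input length would hide the difference between exploiting sparsity and ignoring it.

### 2.2 Hulls

For a finite nonempty set $S$, let $\mathrm{osc}_Sf=\max_Sf-\min_Sf$. A context $x$ is *$(\eta,\epsilon)$-separated* from $S$ if some $f\in F$, called a witness, satisfies
$$\mathrm{osc}_Sf\le\eta\qquad\text{and}\qquad|f(x)-f(z)|>\epsilon\ \text{ for all }z\in S.$$
Separation persists when $\eta$ grows or $\epsilon$ shrinks.

An *$(\eta,\epsilon)$-escape sequence of length $L$* is a sequence $x_0,\dots,x_L$ in which each $x_i$ with $i\ge1$ is $(\eta,\epsilon)$-separated from its predecessors. Its points are necessarily distinct.

**Definition 5.** $C$ has *tractable hulls* if there are an integer $a\ge1$ and a bounded-error algorithm that, given contexts $S$ and $x$ for $C_n$, runs in time polynomial in $n,|S|,1/\eta,1/\epsilon$ and

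- answers OUT if $x$ is $\big((\eta\epsilon/n|S|)^a,\ \epsilon\big)$-separated from $S$;
- answers IN if $x$ is not $\big(\eta,\ (\epsilon/n)^a\big)$-separated from $S$.

On other inputs, either answer is allowed.

**Theorem 1.** *An efficiently learnable family is efficiently fairly learnable if and only if it has tractable hulls.*

## 3 Fair Contextual Bandits: A Lower Bound

All our lower bounds use one experiment. Fix $x_1,\dots,x_T\in P$ and distinct $v,u\in[0,1]$. In the *$(v,u)$-test*, both arms have context $x_t$ in round $t$. Arm 1 pays $\mathrm{Bernoulli}(v)$ and arm 2 pays $\mathrm{Bernoulli}(u)$. This is a legal instance, because constants belong to $F$.

Round $t$ is *exposed* if there is an $f\in F$ such that $|f(x_i)-v|\le1/(20T)$ for all $i<t$, and $u$ lies weakly between $v$ and $f(x_t)$.

**Lemma 1.** *In each exposed round of the test, an algorithm that is $1/10$-fair on $P$ pulls the worse arm with probability at least $2/5$.*

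*Proof.* Consider the instance in which arm 1 instead pays $\mathrm{Bernoulli}(f(x_i))$ in round $i$. In round $t$ of this instance, the arm that is worse in the test is at least as good as the other. By fairness, it is pulled with probability at least $\frac9{10}\cdot\frac12$. The first $t-1$ rounds of the two instances can be coupled to agree except with probability $1/20$. So the probability in the test is at least $\frac9{20}-\frac1{20}$. ∎

**Lemma 2.** *Let $\tau\ge\tau_P(\epsilon/10)$ be an integer, and let $\eta\le\min(\epsilon/2,\,1/(40\tau))$. Then $P$ has no $(\eta,\epsilon)$-escape sequence of length $4\tau/\eta$.*

*Proof.* Suppose there is one, with witnesses $f_i$, and let $T=\tau_P(\epsilon/10)$. Classify each $i\ge1$ by the sign of $f_i(x_i)-f_i(x_0)$ and by the value $v$ obtained by rounding $f_i(x_0)$ down to a multiple of $\eta$. There are at most $4/\eta$ classes, so some class contains $T$ indices.

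Run the $(v,u)$-test on those points in order, with $u=v\pm\epsilon/2$ according to the sign. Each witness is within $2\eta\le1/(20T)$ of $v$ on the earlier points. At its own point it is at least $\epsilon-\eta\ge\epsilon/2$ from $v$, in the direction of $u$. Hence $u\in[0,1]$ and every round is exposed. By Lemma 1, every $1/10$-fair algorithm has regret at least $\epsilon T/5$, contradicting the definition of $T$. ∎

**Remark 2.** Lemma 1 uses only that, in each fixed round, a weakly better arm is pulled with overall probability at least $9/20$. All our hardness results therefore hold for this much weaker notion of fairness, and for nonadaptive contexts.

## 4 Tractable Hulls Imply Efficient Fair Learnability

**Theorem 2.** *If $C$ is efficiently learnable and has tractable hulls, then it is efficiently fairly learnable.*

Suppose we had a set $S$ on which the true function $f$ is known to be close to $v$. We could then predict $v$ throughout the hull of $S$. Noisy labels do not supply such a set, and a forecaster does not tell us which of its predictions are right.

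We therefore keep many disjoint *piles* of examples for each forecast value, and use more piles than the forecaster has errors. At least one pile is then free of errors. We predict $v$ only when $x$ lies in the hull of every pile for $v$, so we never need to know which pile that is. The piles are filled greedily, much like the forests in the connectivity certificates of Nagamochi and Ibaraki (1992).

We need the following facts, which are proved by standard methods in Appendix A.

**Lemma 3.**

*(a) If $C$ is efficiently learnable, then $C_{n,D}$ has a polynomial-time forecaster with $N_0=(n\ln(2D/\delta)/\beta)^{O(1)}$.*

*(b) An online predictor with values in $[0,1]$ and square-loss regret at most $B\sqrt N$ against $F$ is a forecaster with $N_0=O((B^2+\ln(1/\delta))/\beta^2)$.*

*(c) A deterministic polynomial-time forecaster gives a polynomial-time two-armed algorithm with $R(T)\le3\epsilon T$ for all $T\ge N_0(\epsilon^3/4,\epsilon^3/4)$.*

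Our KWIK learner uses a forecaster and a *tester*, which answers IN or OUT given a pile and a context. Fix $\rho\le\alpha$. An answer is *sound* unless it is IN for a context that is $(2\rho,\alpha)$-separated from the pile.

> **HullToKWIK**$(\alpha,\rho,L,\delta)$
>
> 1. Set $\beta=\rho^3/(9L)$, $M=\lceil N_0(\beta,\delta)\rceil$ and $N=2ML/\rho$. Start the forecaster with $(\beta,\delta,N)$. Create $M$ empty piles for each *level* $v\in\{0,\rho,2\rho,\dots,1\}$.
> 2. Given $x$, test it against every nonempty pile. Empty piles answer OUT.
> 3. If all piles of some level $v$ answer IN, predict $v$. Otherwise output $\bot$.
> 4. If the output was $\bot$ and a label $y$ arrives:
>    - Obtain the forecast $\hat y$ for $x$, and then give $y$ to the forecaster.
>    - At the level nearest to $\hat y$, add $x$ to a pile that answered OUT.
>    - If that pile now has $L+1$ points, declare *overflow* and stop.

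The pile needed in step 4 exists, since the output $\bot$ means that every level had a pile answering OUT.

**Lemma 4.** *HullToKWIK consumes at most $N$ labels. With probability at least $1-\delta$, every numerical prediction based on sound answers is within $2\alpha$ of $f(x)$.*

*Proof.* It consumes at most $(1/\rho+1)ML+1\le N$ labels. Assume that the forecaster's guarantee holds. Call a stored example *bad* if its forecast was off by more than $\rho/2$. The number of bad examples is at most $4\beta N/\rho^2=8M/9<M$.

Suppose $v$ is predicted for $x$. All piles of level $v$ are nonempty, and one of them, $S$, contains no bad example. Then $|f-v|\le\rho$ on $S$, so $\mathrm{osc}_Sf\le2\rho$. Since the answer IN was sound, some $z\in S$ has $|f(x)-f(z)|\le\alpha$. Thus $|f(x)-v|\le\alpha+\rho\le 2\alpha$. ∎

We turn predictions into lotteries by the chaining rule of Joseph et al.

> **HullToFair.** Run one copy of HullToKWIK per arm. In each round:
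>
> 1. If some copy outputs $\bot$, pull a uniformly random arm. Give the reward to that arm's copy if it output $\bot$.
> 2. Otherwise, sort the predictions in decreasing order and cut at the first gap larger than $4\alpha$. Pull a uniformly random arm above the cut, or among all arms if there is no such gap.

Whether a reward is passed on is decided before it is drawn, so each forecaster receives labels with the correct conditional means.

**Lemma 5.** *If all numerical predictions in a round are within $2\alpha$ of the truth, its lottery is fair. If moreover no copy outputs $\bot$, its regret is at most $4k\alpha$. The expected number of rounds containing a $\bot$ is at most $k$ times the expected number of labels consumed.*

*Proof.* A uniform lottery over all arms is fair. Otherwise, each arm above the cut has a prediction more than $4\alpha$ above that of each arm below it, and so has a strictly larger mean. The pulled arm's prediction is within $4\alpha(k-1)$ of the largest prediction, so its mean is within $4k\alpha$ of the largest mean. Finally, a round containing a $\bot$ consumes a label with conditional probability at least $1/k$. ∎

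Suppose that the tester is always sound and that overflow cannot occur on $P$. Give each copy failure probability $\delta/k$. By Lemmas 4 and 5, HullToFair is then $\delta$-fair on $P$, with
$$R(T)\le(4k\alpha+\delta)T+k^2N.\tag{2}$$
This gives a converse to Lemma 2.

**Corollary 1.** *Let $\eta\le\alpha\le1/10$. If $F$ has a forecaster and $P$ has no $(\eta,\alpha)$-escape sequence of length $L$, then*
$$\tau_P(10\alpha)=O\Big(\frac{L}{\alpha\eta}\,N_0\Big(\frac{\eta^3}{72L},\frac\alpha2\Big)\Big).$$

*Proof.* Take $\rho=\eta/2$ and the exact, possibly inefficient, tester for $(\eta,\alpha)$-separation. An overflowing pile would be an escape sequence of length $L$. Apply (2) with $k=2$, $\delta=\alpha$ and $T=4N/\alpha$. ∎

*Proof of Theorem 2.* Use the forecaster of Lemma 3(a). Let $a$ be as in Definition 5, and set $\alpha=\epsilon/(8k)$ and $\alpha'=(\alpha/n)^a$. Each arm keeps a guess $\tau$, initially 1, and runs HullToKWIK with
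$$\eta=\frac{\alpha'}{40\tau},\qquad L=\frac{4\tau}\eta,\qquad\rho=\frac12\Big(\frac{\eta\alpha}{nL}\Big)^a.$$
On overflow, it doubles $\tau$ and starts a new copy. An overflow takes more than $\tau$ rounds, so $\tau\le2T$ always. All parameters are therefore polynomially bounded.

A context is separated from a pile under $C_{n,D}$ exactly when it is separated in some block under $C_n$. The tester runs the hull algorithm with parameters $(\eta,\alpha)$ on each block, and answers OUT if any block does.

Let $\delta'=\min(\delta,1/(kT))$. Amplify the hull algorithm by majority vote so that all calls succeed except with probability $\delta'/2$. Give each of the at most $k(T+1)$ copies failure probability $\delta'/(2k(T+1))$. The running time is polynomial, and with probability at least $1-\delta'$ nothing fails. Consider this event.

Tested piles have at most $L$ points, so the choice of $\rho$ makes every answer sound, whatever the guess. By Lemmas 4 and 5, every lottery is fair.

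An answer OUT on a nonempty pile implies $(\eta,\alpha')$-separation. An overflow therefore produces an $(\eta,\alpha')$-escape sequence of length $L$ in $P$. By Lemma 2, this cannot happen once $\tau\ge\tau^*:=\tau_P(\alpha'/10)$. Thus every guess is at most $2\tau^*$, and each arm consumes at most
$$N^*=\big(nk\tau^*\ln(2DT/\delta)/\epsilon\big)^{O(1)}$$
labels in total.

Including the failure event, the expected number of labels is at most $kN^*+\delta'T$. Lemma 5 gives $R(T)\le4k\alpha T+k^2N^*+2$. For a large enough constant $b$ we have $\alpha'/10\ge(\epsilon/nk)^b$, and (1) follows. ∎

As an application, let contexts be rational points in the unit ball of $\mathbb R^d$. For $0\le\kappa\le1/2$, let $\mathrm{SIM}_\kappa$ consist of the functions $\sigma(\langle w,x\rangle)$, where $\|w\|_2\le1$ and the link $\sigma:[-1,1]\to[0,1]$ satisfies
$$\kappa(u-u')\le\sigma(u)-\sigma(u')\le u-u'\qquad\text{for }u\ge u'.$$
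Both $w$ and $\sigma$ are unknown and may differ across arms. We prove the following in Appendix A.

**Corollary 2.** *The class $\mathrm{SIM}_0$ is efficiently fairly learnable. For $\kappa>0$, the class $\mathrm{SIM}_\kappa$ has a polynomial-time $\delta$-fair algorithm that satisfies, on all context sequences,*
$$R(T)\le\epsilon T+\mathrm{poly}(d,k,1/\epsilon,1/\kappa,\ln(1/\delta)).$$

## 5 Efficient Fair Learnability Implies Tractable Hulls

**Theorem 3.** *If $C$ is efficiently learnable and efficiently fairly learnable, then it has tractable hulls.*

Showing a fair algorithm $S$ and then $x$ reveals nothing, because it can afford to explore for $|S|+1$ rounds. We instead build a large population in which every applicant poses the same hull question in a different block.

Given $S$, $x$ and $T$, let $D=T$ and define $P=\{X_1,\dots,X_T\}$ by
$$X_t[t]=x,\qquad X_t[j]\text{ uniform on }S\text{ for }j\ne t,$$
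with all draws independent. If $x$ is separated from $S$, every applicant is the exception under some model, and a fair algorithm must keep exploring. If not, the next lemma shows that the population is statistically easy, and the algorithm must soon stop.

**Lemma 6.** *Suppose $x$ is not $(\eta,\alpha)$-separated from $S$ under $C_n$. Let $p=\lceil|S|\ln(100T^2|S|)\rceil$. With probability at least $0.99$, $P$ has no $(\eta,\alpha)$-escape sequence of length $3p|S|$ under $C_{n,T}$.*

*Proof.* Say that a set of applicants *covers* block $j$ if every element of $S$ occurs among their entries in that block. Fix $p$ applicants and $p$ blocks other than their own. The probability that they cover none of these blocks is at most $(|S|e^{-p/|S|})^p$. There are at most $T^{2p}$ such choices. So, except with probability $100^{-p}$, every set of $p$ applicants leaves fewer than $2p$ blocks uncovered. Assume this holds.

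Let $X_{t_0},\dots,X_{t_L}$ be an escape sequence, and let step $i$ have witness $X\mapsto f_i(X[j_i])$. The predecessors of $X_{t_i}$ cannot cover $j_i$. If they did, then $\mathrm{osc}_Sf_i\le\eta$, and the entry $X_{t_i}[j_i]\in S\cup\{x\}$ would be $(\eta,\alpha)$-separated from $S$, which is impossible.

In particular, the first $p$ applicants cover none of $j_p,\dots,j_L$, so these indices take fewer than $2p$ values. Each block serves as $j_i$ at most $|S|$ times, because each use needs an entry not seen earlier in that block. Hence $L-p+1<2p|S|$, and $L<3p|S|$. ∎

*Proof of Theorem 3.* Let $\mathcal A$ and $b$ be as in Definition 4. Given $(S,x,\eta,\epsilon)$, set
$$\alpha=\frac1{10}\Big(\frac\epsilon{40n}\Big)^b,\qquad\Lambda=\frac{n|S|}{\eta\epsilon}\ge4,\qquad T=\Lambda^c.$$
The integer $c\ge1$ is fixed below and depends only on $C$ and $b$. We then choose the constant $a$ so large that $(\epsilon/n)^a\le\alpha$ and $\Lambda^{-a}\le1/(40T)$ for all inputs.

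Draw $P$, and configure $\mathcal A$ with two arms, accuracy $\epsilon/20$ and $\delta=1/10$. Consider every multiple $v\in[0,1]$ of $1/(40T)$ and every $u=v\pm\epsilon/2$ in $[0,1]$. Let $\phi_{v,u}$ be the expected fraction of rounds in which $\mathcal A$ pulls the worse arm in the $(v,u)$-test on $X_1,\dots,X_T$. By repeated simulation, estimate all these numbers to within $1/20$, with failure probability $0.01$. Answer OUT if some estimate exceeds $3/10$, and IN otherwise. This takes polynomial time.

*Suppose $x$ is $(\Lambda^{-a},\epsilon)$-separated from $S$*, with witness $f$. Fix $z\in S$, and round $f(z)$ down to a grid value $v$. Then $|f-v|\le1/(20T)$ on $S$, and one of $v\pm\epsilon/2$ lies between $v$ and $f(x)$. In that test, every round $t$ is exposed by the function $X\mapsto f(X[t])$. Lemma 1 gives $\phi_{v,u}\ge2/5$, so we answer OUT.

*Suppose $x$ is not $(\eta,(\epsilon/n)^a)$-separated from $S$.* Then it is not $(\min(\eta,\alpha),\alpha)$-separated either. By Lemma 6, Corollary 1 and Lemma 3(a), with probability at least $0.99$,
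$$\tau_P(10\alpha)\le(\Lambda\ln T)^{O(1)},$$
with an exponent independent of $a$ and $c$. By (1), the regret in every test is at most $\epsilon T/20+(\Lambda\ln T)^{O(1)}$. For a large enough constant $c$, this is at most $\epsilon T/10$. Each pull of the worse arm costs $\epsilon/2$, so every $\phi_{v,u}\le1/5$, and we answer IN. ∎

Theorems 2 and 3 together prove Theorem 1.

**Remark 3.** Monotone conjunctions, the hard example of Joseph et al., have tractable hulls. A point $x$ is separated from $S$ exactly when no member of $S$ dominates it coordinatewise, or when some variable is 1 throughout $S$ and 0 at $x$. The obstacle in that example is statistical. In the next section it is computational.

## 6 Exponential Separations Between Efficient and Inefficient Fair Learning

Theorem 3 uses the fairness of $\mathcal A$ on populations where no fair algorithm does well. We now show that hardness persists even when such populations are excluded, and that it affects ordinary sparse linear models.

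Let $\mathrm{Sparse}_{d,s}$ consist of the functions $\frac12+\frac12\langle\theta,x\rangle$ on $[0,1]^d$, where $\|\theta\|_1\le1$ and $\theta$ has at most $s$ nonzero entries. These functions and the constants lie in the convex hull of $0$, $1$ and the functions $(1\pm x_i)/2$. Exponentiated gradient (Kivinen and Warmuth, 1997) has square-loss regret $O(\sqrt{N\ln(2d)})$ against this convex hull. By Lemma 3(b) and (c), an efficient unconstrained two-armed algorithm reaches any constant per-round regret in $O(\log d)$ rounds.

Call a population *easy* if, for this class,
$$\tau_P(\epsilon)\le(s\ln d/\epsilon)^K\qquad\text{for all }\epsilon\le1/2,$$
where $K$ is the absolute constant of Lemma 8 below.

**Theorem 4.** *Consider a polynomial-time two-armed algorithm for $\mathrm{Sparse}_{d,s}$ that is given $s$ and a list $P$ of at most $d$ contexts. Let $T=T(d,s)\le d/(27s^3)$ be an efficiently computable horizon. Say that the algorithm succeeds at $(d,s)$ if, on every easy $P$, it is $1/10$-fair and has $R(T)\le T/50$.*

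*(a) If, for some constant $\gamma>0$, it succeeds for all large $d$ and all $s\le d^\gamma$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) There is an absolute constant $K'$ such that, if it succeeds for all large $d$ and all $s\le(\ln d)^{K'}$, then 3-SAT on $\nu$ variables can be solved in randomized time $2^{O(\sqrt\nu)}$.*

A fair algorithm with low regret gives few applicants the benefit of the doubt, and they must include everyone who deserves it. We use this to prune a search tree.

**Lemma 7.** *Suppose a two-armed algorithm is $1/10$-fair on $P$ and has $R(T)\le T/50$ on $P$. Given $x_1,\dots,x_T\in P$, we can use $O(\ln(T/\delta))$ simulations to find, with probability at least $1-\delta$, a set of at most $T/2$ rounds containing every exposed round of the $(\frac12,\frac34)$-test.*

*Proof.* Let $p_t$ be the probability of pulling arm 1 in round $t$. The regret bound gives $\sum_tp_t\le4T/50$. Estimate each $p_t$ to within $1/20$, and keep the rounds whose estimate is at least $3/10$. Exposed rounds are kept, by Lemma 1. Every kept round has $p_t\ge1/4$, so at most $16T/50$ rounds are kept. ∎

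Round 1 is always exposed, so the hypotheses of Lemma 7 force $T\ge2$.

An instance of Exact Cover by 3-Sets is a list of triples in $[3q]$, and it is *solvable* if $q$ of them cover $[3q]$. Deciding this is NP-complete (Garey and Johnson, 1979). Take $D$ instances with the same $q$. Set $s=q+1$, $m=27s^3$ and $d=Dm$, and pad each list with empty sets to length $m-1$.

For instance $j$ and element $e\in[3q]$, define $z_{j,e}\in[0,1]^m$ as follows. Its coordinate 0 is $1/q$. For $i\ge1$, its coordinate $i$ indicates whether the $i$th set contains $e$. Let $S_j$ be the list consisting of the zero vector and these $3q$ vectors. Define $P=\{X_1,\dots,X_D\}\subseteq[0,1]^d$ by
$$X_t[t]=(1,0,\dots,0),\qquad X_t[j]\text{ uniform on }S_j\text{ for }j\ne t,$$
with all draws independent.

Suppose instance $t$ is solvable. In block $t$, put weight $1/2$ on coordinate 0 and weight $-1/(2q)$ on each triple of a cover. This vector is $s$-sparse, has $\ell_1$ norm 1 and is orthogonal to $S_t$. The resulting function equals $3/4$ at $X_t$ and $1/2$ at every other applicant. Thus **a solvable instance gives an exposed round** of the $(\frac12,\frac34)$-test.

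**Lemma 8.** *There is an absolute constant $K$ such that, if at most one of the $D$ instances is solvable, then $P$ is easy with probability at least $1-2^{-s}$.*

The proof, in Appendix B, extends Lemma 6 to functions that depend on many blocks.

*Proof of Theorem 4.* By Valiant and Vazirani (1986), a 3-CNF formula on $\nu$ variables can be mapped in randomized polynomial time to a circuit on the same variables that accepts only satisfying assignments. If the formula is satisfiable, the circuit accepts exactly one assignment with probability $\Omega(1/\nu)$. It therefore suffices to find the accepted assignment of such a circuit.

For each prefix, the statement that it extends to an accepted assignment is in NP, and so reduces to an exact cover instance. By adding disjoint triples on new elements, we give all these instances the same $q$, with $\nu\le q\le\nu^{O(1)}$. Take $D=\lceil s^{1/\gamma}\rceil$ in case (a) and $D=2^{\lceil\sqrt\nu\rceil}$ in case (b). For large $\nu$ and a suitable $K'$, the algorithm succeeds at $(d,s)$. Note that $T\le D$.

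We maintain at most $T/2$ distinct prefixes of equal length, one of which is correct, starting from the empty prefix. In each step:

1. Extend every prefix by one bit in both ways.
2. Form the corresponding instances, and append unsolvable ones until there are $D$. Exactly one instance is solvable.
3. Draw $P$ and apply Lemma 7 to $X_1,\dots,X_T$ with $\delta=1/(10\nu)$.
4. Retain the prefixes whose rounds are kept, aborting if there are more than $T/2$.

By Lemmas 7 and 8, a step fails with probability at most $2^{-s}+1/(10\nu)$. After $\nu$ steps, we check the remaining assignments directly. The total time is polynomial in $\nu$ and $d$, which gives both claims. ∎

The populations above depend on the formula. Our last result uses one fixed class on its entire domain, with no irrelevant blocks.

A context is a pair $(A',z)$ with $A'\in\{0,1\}^n$ and $z\in\{0,1\}^{\le n}$. For each integer $A\ge2$ and each prime factor $p$ of $A$, both written with $n$ bits, the class contains
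$$g_{A,p}(A',z)=\frac{\mathrm{lcp}(A,A')}{2n}+\frac12\,\mathbb 1[A'=A\text{ and }z\text{ is a prefix of }p].$$
Here $\mathrm{lcp}$ is the length of the longest common prefix.

**Theorem 5.** *This class is efficiently learnable, and its fair horizon on the whole domain is $\mathrm{poly}(n,1/\epsilon)$. However, suppose a $1/10$-fair two-armed algorithm achieves $R(T)\le T/50$ at an efficiently computable horizon $T(n)$, in total time $W(n)\ge T(n)$. Then $n$-bit integers can be factored in randomized time $W\cdot\mathrm{poly}(n,\log W)$.*

*Proof.* Use as features the constant 1, an indicator for each nonempty string being a prefix of $A'$, and an indicator for each context. Every context has $n+2$ nonzero features. Every function in the class is linear in these features, with weight norm at most $\sqrt{n+1}$. Online gradient descent (Zinkevich, 2003), with sparsely stored weights and clipped predictions, has square-loss regret $O(n^2\sqrt N)$. Lemma 3(b) and (c) give efficient learnability.

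Next consider an escape sequence $x_i=(A_i,z_i)$ with $\eta<1/(2n)$. The witness $g_{A,p}$ for step $i$ takes a single value $c$ on the predecessors. There are two cases.

- If $c=r/(2n)$ with $r<n$, then $A_0,\dots,A_{i-1}$ share their first $r+1$ bits, and $A_i$ does not begin with those bits. The common prefix of the first components gets shorter.
- If $c\ge1/2$, then $A_0=\dots=A_{i-1}=A$. Either $A_i\ne A$, and the common prefix again gets shorter, or one of $x_{i-1},x_i$ has the form $(A_0,z)$ with $z$ a prefix of a prime factor of $A_0$.

The common prefix gets shorter at most $n$ times, and there are at most $n(n+1)$ contexts of the last kind. So the length is at most $n+2n(n+1)$, and Corollary 1 bounds the fair horizon.

To factor $A$, fix a prime factor $p$ and prune prefixes as in the proof of Theorem 4. In each step, present the contexts $(A,z)$ for the extended prefixes $z$, repeating the last to fill $T$ rounds. The first occurrence of the correct prefix is exposed by $g_{A,p}$. After $n$ applications of Lemma 7, we hold at most $T/2$ strings, among them $p$. ∎

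## A Missing Proofs for the Upper Bounds

*Proof of Lemma 3.* For predictions $p,p'$, a label $y$ and its conditional mean $f$,
$$(p-f)^2-(p'-f)^2=(p-y)^2-(p'-y)^2+2(p-p')(y-f).\tag{3}$$
By Azuma's inequality, the last term sums to at most $2\sqrt{2N\ln(2/\delta)}$, except with probability $\delta/2$. Taking $p'=f$ proves (b).

For (a), we first treat $C_n$, using the probing idea of Langford and Zadrozny (2005). Run $q$ copies of the algorithm of Definition 3, each with accuracy $1/q^2$ and horizon $T_0$. In copy $i$, arm 1 pays the label and arm 2 has constant mean $i/q$. The forecast is the fraction of copies that pull arm 1.

If exactly the copies with $i/q\le f(x_t)$ pulled arm 1, the error would be at most $1/q$. All but at most two of the copies that deviate from this rule incur regret at least $1/q$ in that round. Hence $|\hat y_t-f(x_t)|$ is at most $3/q$ plus the total regret of the copies in round $t$. The expected absolute error over $T_0$ rounds is therefore at most $4T_0/q$.

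Restart every $T_0$ rounds, and apply Azuma's inequality to these phases. For $N\ge T_0$, except with probability $\delta/2$, the total absolute error is at most
$$8N/q+2\sqrt{NT_0\ln(2/\delta)}.$$
The same bound holds for the squared error.

For $C_{n,D}$, run this forecaster on every block, enforcing its time bound and using a default prediction if the bound is exceeded. Combine the $D$ forecasts by exponentially weighted averaging with rate $1/2$. The total square loss of the combination exceeds that of any single block by at most $2\ln D$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Apply (3) with $p'$ the forecast for the correct block, and take $q=16/\beta$. This proves (a).

For (c), keep one forecaster per arm and update it whenever that arm is pulled. In each round, pull a uniformly random arm with probability $\epsilon$, and otherwise pull the arm with the larger forecast. Let $\Delta_j^t$ be the forecast error for arm $j$ in round $t$, whether or not it is pulled. Each arm is pulled with conditional probability at least $\epsilon/2$, so
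$$\tfrac\epsilon2\,\mathbb E\sum_t(\Delta_j^t)^2\le(\beta+\delta)T=\epsilon^3T/2.$$
By Cauchy–Schwarz, $\mathbb E\sum_t|\Delta_j^t|\le\epsilon T$. A greedy round costs at most $|\Delta_1^t|+|\Delta_2^t|$, so $R(T)\le3\epsilon T$. ∎

We also use the standard determinant argument.

**Lemma 9.** *Let $u_1,\dots,u_L\in\mathbb R^r$ have norm at most $B$, and let $V_i=\alpha^2I+\sum_{h<i}u_hu_h^\top$. If $u_i^\top V_i^{-1}u_i\ge1/2$ for all $i$, then $(3/2)^L\le(1+LB^2/\alpha^2)^r$.*

*Proof.* We have $\det V_{i+1}=(1+u_i^\top V_i^{-1}u_i)\det V_i$ and $\det V_1=\alpha^{2r}$. Every eigenvalue of $V_{L+1}$ is at most $\alpha^2+LB^2$. ∎

*Proof of Corollary 2.* We need a forecaster and two testers.

*The forecaster.* We combine defensive forecasting (Vovk et al., 2005) with the known use of calibration for single-index models (Gollakota et al., 2023). Let $h_0,\dots,h_q$ be the piecewise linear hat functions on the grid $\{i/q\}$. Define
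$$\Phi(x,p)=(x,h_0(p),\dots,h_q(p)),\qquad Z_t=\sum_{i\le t}(y_i-p_i)\Phi(x_i,p_i).$$
In round $t$, let $G(p)=\langle Z_{t-1},\Phi(x_t,p)\rangle$. Forecast $p_t=0$ if $G(0)\le0$. Otherwise, forecast $p_t=1$ if $G(1)\ge0$. In the remaining case, find $p_t$ with $|G(p_t)|\le1/2$ by bisection. In all cases $(y_t-p_t)G(p_t)\le1/2$. Since $\|\Phi\|^2\le2$, it follows that $\|Z_t\|^2\le3t$.

Let $f(x)=\sigma(\langle w,x\rangle)$. Extend $\sigma$ to $[-2,2]$ with slope 1, and choose $c_i\in[-2,2]$ with $\sigma(c_i)=i/q$. Put
$$\psi(p)=\sum_ic_ih_i(p),\qquad\tilde p_t=\sigma(\psi(p_t)),\qquad g_t=\langle w,x_t\rangle-\psi(p_t).$$
Then $|\tilde p_t-p_t|\le1/q$ and $|g_t|\le3$. Because $\sigma$ is monotone and 1-Lipschitz,
$$(f(x_t)-\tilde p_t)^2\le(f(x_t)-\tilde p_t)g_t=(f(x_t)-y_t)g_t+(y_t-p_t)g_t+(p_t-\tilde p_t)g_t.$$

With probability at least $1-\delta$, the first terms sum to at most $3\sqrt{2N\ln(1/\delta)}$. The second terms sum to the inner product of $(w,-c)$ with the final $Z_t$, which is $O(\sqrt{qN})$. The third terms sum to at most $3N/q$. Taking $q=\Theta(1/\beta)$ gives $N_0=O(\beta^{-3}\ln(2/\delta))$. By Lemma 3(c), $\mathrm{SIM}_0$ is efficiently learnable.

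*The case $\kappa=0$.* Let $r$ be the distance from $x$ to the convex hull of $S$. Using convex programming, answer OUT if $r\ge\epsilon/2$ and IN if $r\le\epsilon/4$.

If $r<\epsilon/2$, then every $f$ in the class has $f(x)$ within $\epsilon/2$ of $[\min_Sf,\max_Sf]$. So $x$ is not $(\epsilon/2,\epsilon)$-separated. If $r>\epsilon/4$, a separating unit vector and a clipped ramp link give a function that vanishes on $S$ and exceeds $\epsilon/4$ at $x$. Thus Definition 5 holds with $a=3$, and Theorem 2 applies.

*The case $\kappa>0$.* For a pile $S$ with first point $z_0$, let
$$V=\alpha^2I+\sum_{z\in S}(z-z_0)(z-z_0)^\top.$$
Answer IN exactly when $(x-z_0)^\top V^{-1}(x-z_0)\le1/2$. By Lemma 9, overflow is impossible for some $L=O(d\ln(2d/\alpha))$.

Take $\rho=1/\lceil2L/(\kappa\alpha)\rceil$. If $f=\sigma(\langle w,\cdot\rangle)$ has $\mathrm{osc}_Sf\le2\rho$, then $|\langle w,z-z_0\rangle|\le\alpha/L$ on $S$, so $w^\top Vw\le2\alpha^2$. By Cauchy–Schwarz, the answer IN implies $|f(x)-f(z_0)|\le\alpha$. The tester is therefore sound. Apply (2) with $\alpha=\epsilon/(8k)$ and failure probability $\min(\delta,\epsilon/2)$. ∎

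## B Missing Proof for the Sparse Linear Separation

*Proof of Lemma 8.* Let $\ell_0$ be a large absolute constant. For each integer $\ell\ge\max(s,\ln d,\ell_0)$, set
$$\alpha=1/\ell,\qquad\eta=\ell^{-9},\qquad p=\ell^4,\qquad L=\ell^{10}.$$
We show that, except with probability $e^{-p}$, the population $P$ has no $(\eta,\alpha)$-escape sequence of length $L$.

This suffices. The failure probabilities sum over $\ell$ to at most $2^{-s}$. Given $\epsilon$, take the least admissible $\ell\ge10/\epsilon$. Corollary 1, with the exponentiated gradient forecaster, then gives $\tau_P(\epsilon)\le\ell^{O(1)}$.

The plan is to show that the witnesses of any escape sequence essentially use only a few blocks, and then to apply Lemma 9 on those blocks.

*Step 1: rounding the witnesses.* Let $\Theta$ be the set of $s$-sparse vectors of $\ell_1$ norm at most 1 whose entries are multiples of $\eta/s$. Then $|\Theta|\le(3ds/\eta)^s\le e^{2\ell^2}$. Rounding a parameter vector toward zero into $\Theta$ changes its inner product with any context by at most $\eta$. So an escape sequence $X_{t_0},\dots,X_{t_L}$ yields vectors $\theta_i\in\Theta$ with
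$$|\langle\theta_i,X_{t_h}-X_{t_0}\rangle|\le4\eta\quad(h<i),\qquad|\langle\theta_i,X_{t_i}-X_{t_0}\rangle|\ge2\alpha-2\eta.\tag{4}$$

*Step 2: light blocks contribute little.* Call block $j$ *heavy* for $\theta\in\Theta$ if $|\langle\theta[j],z\rangle|>8\eta$ for some $z\in S_j$, and *light* otherwise. We claim that if $j$ is light and instance $j$ is unsolvable, then
$$|\langle\theta[j],X_t[j]\rangle|\le8q\eta\qquad\text{for every }t.\tag{5}$$

This is immediate for $t\ne j$. For $t=j$, the inner product is coordinate 0 of $\theta[j]$, which we call $c$. If $c\ne0$, then at most $q$ triples have nonzero weight, and they leave some element $e$ uncovered. Thus $\langle\theta[j],z_{j,e}\rangle=c/q$, which gives $|c|\le8q\eta$.

*Step 3: a rare configuration.* Consider distinct indices $t_0,\dots,t_p$ and vectors $\vartheta_1,\dots,\vartheta_p\in\Theta$ such that:

1. each $\vartheta_i$ has a heavy block that is outside $\{t_0,\dots,t_p\}$ and on which $\vartheta_1,\dots,\vartheta_{i-1}$ vanish;
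2. $|\langle\vartheta_i,X_{t_h}-X_{t_0}\rangle|\le4\eta$ for all $i,h\in[p]$.

Fix indices and vectors satisfying condition 1, and condition on $X_{t_0}$. For each $h$, examine the constraints in condition 2 in order of $i$. The first $i-1$ constraints do not involve the new heavy block $j$ of $\vartheta_i$. The list $S_j$ has at most $3\ell$ entries. Since it contains zero, two of its entries contribute values that differ by more than $8\eta$. Given all other blocks, at least one of these two entries violates constraint $i$.

So each constraint holds with conditional probability at most $1-1/(3\ell)$. Applicants are independent, so condition 2 holds with probability at most $e^{-p^2/(3\ell)}$. By a union bound, some such configuration exists with probability at most
$$d^{\,p+1}\,e^{2\ell^2p}\,e^{-p^2/(3\ell)}\le e^{-p}.$$
Assume that none exists.

*Step 4: reducing the dimension.* Suppose there is an escape sequence, with vectors $\theta_i$ as in (4). Let $U$ initially contain the blocks $t_0,\dots,t_p$ and the solvable block, if there is one. Scan $i=p+1,\dots,L$. Whenever $\theta_i$ has a heavy block outside $U$, select $\theta_i$ and add to $U$ every block on which it is nonzero.

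Fewer than $p$ vectors are selected, since $p$ of them would form the configuration of Step 3. So at the end $|U|\le2\ell^5$, and the blocks in $U$ contain at most $54\ell^8$ coordinates. For every $i>p$, each block outside $U$ is unsolvable and light for $\theta_i$.

Let $\theta_i'$ and $u_i$ be the restrictions of $\theta_i$ and $X_{t_i}-X_{t_0}$ to $U$. For $i>p$, (5) shows that restriction changes each inner product in (4) by at most $16\ell^2\eta$. Hence, for $p<h<i\le L$,
$$|\langle\theta_i',u_h\rangle|\le20\ell^2\eta\le\alpha/\sqrt L,$$
while $|\langle\theta_i',u_i\rangle|\ge\alpha$ for all $i>p$.

Put $V_i=\alpha^2I+\sum_{p<h<i}u_hu_h^\top$. Since $\|\theta_i'\|_2\le1$, we have $\theta_i'^\top V_i\theta_i'\le2\alpha^2$. Cauchy–Schwarz then gives $u_i^\top V_i^{-1}u_i\ge1/2$. We also have $\|u_i\|^2\le54\ell^8$ and $L-p\ge L/2$. Lemma 9 now yields
$$(3/2)^{\ell^{10}/2}\le(1+54\ell^{20})^{54\ell^8},$$
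which is false for $\ell\ge\ell_0$. So no such escape sequence exists. ∎
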